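# Min-Cut Replication Is Asymptotically Communication-Optimal for Generic Logic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Replicating gates reduces the number of signals that cross between the chips of a partitioned network. This paper shows that, for generic logic on long words, no other technique does significantly better. Consider an acyclic network of size $n$, without duplicate gates, whose signals consist of $w$-bit words and whose terminals are assigned to $k$ chips of unlimited size. Let $\rho$ be the least cut size attainable by partitioning and replication, so that $\rho w$ broadcast bits suffice to evaluate the network. We prove that for almost all choices of the cell functions, every broadcast protocol needs $\rho(w-O(\log n))$ bits. The protocol may use arbitrary encodings, interaction and randomness, and the order of the loss term is best possible. When the error probability is small, nearly the same bound holds for protocols that process many inputs at once. We deduce that on a tree interconnect a single replication, computable in polynomial time, is asymptotically optimal on every link among all protocols with a fixed schedule. For two chips that each hold only some of the gate functions, constrained min-cut replication is likewise asymptotically optimal in the worst case.**

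## I. Introduction

When a design is spread over several chips, the wires between the chips are often the scarcest resource. Logic replication saves wires by computing a signal more than once instead of transmitting it. Hwang and El Gamal [1] showed that the best replication for a given partition of a graph can be found by maximum flow. Liu, Kuo, Cheng and Hu [2] optimized a two-way partition and its replication together. Mak and Wong [3] and Yang and Wong [4] minimized the amount of replicated logic. Papp, Böhnlein and Yzelman [5] recently showed that balanced partitioning with replication is $\mathcal{NP}$-hard to approximate. Vyavahare *et al.* [6] studied the same optimization, again without coding, for computation in communication networks.

In all of this work, whatever crosses between chips is a signal of the original netlist. The chips are not bound by that convention. They could exchange parities or hashes of signals, resynthesize the logic across the boundary, or encode many clock cycles together. The question behind min-cut replication is how little communication a design requires, and a minimum over replications is only an upper bound on that quantity.

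This paper proves the matching lower bound for generic logic on long words. If the cell functions are random and the word length $w$ is large compared with the logarithm of the network size, then the broadcast communication complexity of the network is $(1-o(1))\rho w$, where $\rho$ is the minimum cut size with replication. This holds for every acyclic network without duplicate gates and for every number of chips, even if all gates are copies of one cell. Particular functions, such as sums, can be much cheaper. Any substantial saving over replication must therefore come from special properties of the cells. The result is asymptotic in $w$ and says nothing about one-bit gates.

The closest earlier result that we know is the max-flow min-cut theorem of Riis and Gadouleau [7]. They showed that, for suitable cell functions over a large alphabet, the logarithm of the number of output vectors of a network is asymptotically its minimum input-output cut. This settles the case in which one chip has all the inputs and another needs all the outputs. Yao [8] showed that a single random two-party function is hard, and Abelson [9] bounded two-party information transfer for smooth functions by a matrix rank. Reductions to two parties across cuts are the standard tool for larger systems (e.g., [10]), but they cannot give our bound. One gate with a one-word input on each of $k$ chips has $\rho=k-1$, whereas no bipartition of the chips has cut size above $(k+1)/2$.

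Our proof extracts a partition of the network from an arbitrary protocol. After a successful run, the argument of every gate is usually known, in a weak statistical sense, to some single chip. Assigning each gate to such a chip gives a partition. A signal known to two chips can be guessed from the transcript, so the transcript nearly reveals all the cut nets of this partition. For generic cells this takes as many words as a minimum cut separating those nets from the primary inputs. That minimum cut is exactly what replication exploits.

Section II gives the definitions, and Section III states the main theorem. Section IV establishes two properties of random cells, which Section V uses to prove the theorem. Section VI treats individual links and pins, and Section VII treats size constraints. Section VIII lists open problems.

## II. Preliminaries

Logarithms are to base 2.

### A. Networks

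*Definition 2.1:* A **network** is a directed acyclic graph $G=(V,E)$ with three kinds of vertices. A **primary input** has no predecessor. A **gate** has a nonempty ordered list of predecessors. A **primary output** has one predecessor and no successor. We write $P$ and $O$ for the sets of primary inputs and outputs, and assume that every vertex lies on a path from $P$ to $O$.

Each vertex $v$ has a positive integer **width** $c(v)$ and carries $c(v)$ words of $w$ bits. A primary output has the width of its predecessor. We write $c(S)=\sum_{v\in S}c(v)$ and call $n=c(V)\ge2$ the **size** of the network.

*Definition 2.2:* Each gate is labeled by a **cell**, which fixes the width of the gate and the widths of its predecessors. Many gates may share a cell. We assume that there are no **duplicate gates**, that is, no two gates have both the same cell and the same predecessor list. Duplicates can always be merged. An **interpretation** assigns to each cell a function with the appropriate argument and result lengths.

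Given an interpretation and an input vector $x$, we write $y_v(x)$ for the value of vertex $v$. For a gate $v$, we write $z_v(x)$ for its **argument**, the tuple of values of its predecessors. A primary output copies its predecessor.

### B. Replication

*Definition 2.3:* A **terminal assignment** to $k$ chips divides $P$ into $P_1,\dots,P_k$ and $O$ into $O_1,\dots,O_k$. A **placement** is a family $W_1,\dots,W_k$ with union $V$ such that $W_i\cap P=P_i$ and $O_i\subseteq W_i$. It is a **partition** if the sets are disjoint. Let

$$\mathrm{In}(W)=\{u\notin W \mid (u,v)\in E\text{ for some }v\in W\}.$$

The **cut set** of a placement is $\bigcup_i\mathrm{In}(W_i)$, and its **cut size** is the total width of the cut set. The least cut size of a placement is denoted by $\rho$.

Thus gates may be replicated, primary inputs may not, and each cut net is counted once, as in the hypergraph cut size of [1].

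*Definition 2.4:* For $X\subseteq V$, let $r(X)$ be the least width $c(C)$ of a set $C\subseteq V$ that meets every path from $P$ to $X$. Paths with one vertex are included.

The first part of the following lemma is a form of the replication step of [1].

*Lemma 2.1:*

1) If $X$ contains the cut set of a partition, then $r(X)\ge\rho$.
2) If $r(X)\ge\rho\ge1$, then some $B\subseteq X$ satisfies $1\le|B|\le\rho\le r(B)$.

*Proof:* Let $V_1,\dots,V_k$ be the partition, and let $C$ meet every path from $P$ to $X$. Let $Z$ be the set of vertices $v$ such that every path from $P$ to $v$ meets $C$. Then $X\subseteq Z$. The set $Z-C$ contains no primary input, so the sets $W_i=V_i\cup(Z-C)$ form a placement.

Suppose $u\notin W_i$ has a successor $v\in W_i$. If $v\in Z-C$, then $u\in Z$ by the definition of $Z$. If $v\in V_i$, then $u\in X\subseteq Z$. In both cases $u\in C$, since $u\notin Z-C$. The cut set of the placement is therefore contained in $C$, and $\rho\le c(C)$.

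For the second part, the integral max-flow min-cut theorem gives $\rho$ paths from $P$ to $X$ that together use each vertex $v$ at most $c(v)$ times. Let $B$ be the set of their last vertices. □

### C. Protocols

*Definition 2.5:* In a **broadcast protocol**, chip $i$ receives the values $x_i$ of $P_i$. The chips write bits on a common bus. The bits written so far determine whether the protocol has ended and, if not, which chip writes next. The bit written may be any function of that chip's input and the earlier bits. At the end, chip $i$ computes values for $O_i$ from $x_i$ and the **transcript** of all bits written. A randomized protocol is a distribution over deterministic ones.

A protocol may depend arbitrarily on the interpretation, and local computation is unrestricted. We use two standard facts about deterministic protocols [11]. The transcripts form a prefix-free set. Also, if the inputs of the chips are independent, then they remain independent when conditioned on the transcript.

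## III. The Optimality of Replication

Every placement gives a protocol: broadcast the values in its cut set in topological order. Hence $\rho w$ bits suffice under every interpretation. Our main result is the converse.

*Theorem 3.1:* Let $G$ be a network of size $n$ without duplicate gates. Let $0<\delta\le1/2$, and suppose that

$$w\ge\Delta:=12\log(32n^3/\delta).$$

Choose the function of each cell independently and uniformly at random. With probability at least $1-\delta$, the following statements hold for every $k$ and every terminal assignment with $\rho\ge1$.

1) A randomized broadcast protocol that never sends more than $\rho(w-\Delta)$ bits computes all outputs correctly with probability at most $\delta$ on a uniformly random input vector.
2) Suppose a randomized broadcast protocol evaluates $G$ on $m$ independent uniformly random input vectors, and the expected fraction of vectors on which some output is wrong is at most $\varepsilon$. Then it sends at least $m\rho w^*$ bits in expectation, where

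$$w^*=(1-\varepsilon-\delta)(w-\Delta)-1.$$

The theorem does not depend on exponentially large truth tables. Its proof applies whenever the cells are drawn independently from $n(32n^3/\delta)^2$-wise independent families. Random polynomials over finite fields provide such cells, with circuits of size polynomial in $w$, $1/\delta$ and the description of $G$.

A loss of order $\log n$ per word cannot be avoided. Take a chain of $\ell$ distinct one-word cells from an input on one chip to an output on another, so that $\rho=1$. A random cell maps a set of $s$ words to a set of expected size at most $s-s(s-1)/(3\cdot2^w)$. By Jensen's inequality and induction, the chain has at most $1+3\cdot2^w/\ell$ possible outputs in expectation. For $\ell\le 2^w$ and most interpretations, $w-\log\ell+O(1)$ bits therefore suffice.

For two chips, $\rho$ can be computed by maximum flow [2]. For three it is $\mathcal{NP}$-hard to compute, as in the related problem of [6]. Indeed, take a three-colored graph with $m$ edges, no isolated vertices and vertex cover number $\tau$. Make each vertex a primary input of width $m+1$ on the chip of its color. Make each edge a gate of width one that reads its two ends and feeds an output on chip 1. Then $(m+1)\tau\le\rho\le(m+1)\tau+m$. Vertex cover is $\mathcal{NP}$-hard for three-colored graphs, as is seen by subdividing every edge of an arbitrary graph twice.

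The next two sections prove Theorem 3.1. Throughout them, $K$ is a prime with

$$16n^3/\delta\le K\le32n^3/\delta,$$

and $q=2^w$. Thus $q\ge K^{12}$.

## IV. Generic Interpretations

We isolate two properties of an interpretation. Neither refers to the terminal assignment. The first says that no gate loses many values on certain small sets of input vectors.

*Definition 4.1:* Choose for each $p\in P$ a slope $\lambda_p\in\mathbf{F}_K$ and a table $\xi_p:\mathbf{F}_K\to\{0,1\}^{c(p)w}$. The corresponding **array** consists of the input vectors $x^{s,t}$, for $s,t\in\mathbf{F}_K$, in which $p$ has the value $\xi_p(s+\lambda_pt)$. An interpretation is **spreading** if

$$|y_v(S)|\ge|z_v(S)|-2nK \tag{1}$$

for every gate $v$ and every subset $S$ of an array. Here $y_v(S)$ and $z_v(S)$ denote the images of $S$.

An array has $K^2$ points but is specified by at most $nK$ words and the slopes. The next proof compares the number of coincidences with this number of free words. The comparison is in the spirit of Hrushovski's predimension inequality [12].

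*Lemma 4.1:* A random interpretation is spreading with probability at least $1-1/K$.

*Proof:* Fix an array and evaluate the network on all its points, sampling each entry of each cell when it is first needed. There are at most $nK^2$ evaluations. Call an evaluation a coincidence if its argument is new for its cell but its result equals an earlier result of that cell. Given the past, an evaluation is a coincidence with probability at most $nK^2/q$. The probability of $2nK$ or more coincidences is therefore at most $(n^2K^4/q)^{2nK}$.

There are at most $K^nq^{nK}$ arrays. Since $n^4\le K^2$ and $q\ge K^{12}$, the probability that some array has $2nK$ or more coincidences is at most

$$K^n(n^4K^8/q)^{nK}\le K^{n-2nK}\le1/K.$$

Distinct arguments of one cell whose first evaluations are not coincidences have distinct results. Hence (1) holds in all other cases. □

The second property says that the values on a set $B$ usually carry about $r(B)$ words of information.

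*Definition 4.2:* An input vector $x$ is **clean** if the values $y_v(x)$, $v\in V-O$, are pairwise distinct. Let $\phi_B(x)$ be the fraction of all input vectors $x'$ that are clean and satisfy $y_v(x')=y_v(x)$ for every $v\in B$. We call $x$ **typical** if it is clean and

$$\phi_B(x)\le(K^2/q)^j \tag{2}$$

for every set $B$ and integer $j$ with $1\le|B|\le j\le r(B)$. An interpretation is **generic** if it is spreading and at most a fraction $\delta/4$ of the input vectors are atypical.

The next proof adapts the random coding argument of Ahlswede, Cai, Li and Yeung [13] to shared cells. It is a version, for random interpretations, of the cut theorem in [7].

*Lemma 4.2:* A random interpretation is generic with probability at least $1-2/K\ge1-\delta$.

*Proof:* Let $x$ and $x'$ be independent uniform input vectors. Evaluate $x$ in topological order, sampling inputs and cell entries as they are needed. As long as all values are distinct, each gate presents a new argument to its cell, because there are no duplicate gates. Each value is then uniform, so $x$ fails to be clean with probability at most $n^2/q$.

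Now evaluate $x'$ in the same way. Let $C$ be the set of vertices $v$ with $y_v(x)=y_v(x')$ that are either primary inputs or gates with $z_v(x)\ne z_v(x')$. Suppose that the two evaluations agree on $B$. On any path from $P$ to $B$, the first vertex from which all values agree belongs to $C$. Hence $c(C)\ge r(B)$.

Suppose also that both vectors are clean. We claim that each gate $v\in C$ presents a new argument to its cell when $x'$ is evaluated. If that argument had occurred at a gate $u$ under $x$, then $u\ne v$ and $y_u(x)=y_v(x')=y_v(x)$, so $x$ would not be clean. If it had occurred at another gate under $x'$, then $x'$ would not be clean.

Thus at every vertex of $C$, a freshly sampled value equals a value fixed in advance. For a given set $C$ this has probability at most $q^{-c(C)}$. There are at most $n^h$ sets of width $h$, so for $j\le r(B)$,

$$\mathbf{E}\big[\mathbf{1}_{x\text{ clean}}\,\phi_B(x)\big]\le\sum_{h\ge j}(n/q)^h\le2(n/q)^j.$$

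There are at most $n^j$ sets $B$ with $1\le|B|\le j$. By Markov's inequality, the probability that $x$ is atypical is at most

$$n^2/q+\sum_{j\ge1}2(n^2/K^2)^j\le5n^2/K^2.$$

By Markov's inequality again, the fraction of atypical vectors exceeds $\delta/4$ with probability at most $20n^2/(\delta K^2)\le1/K$. Lemma 4.1 completes the proof. □

Each experiment in this section inspects at most $nK^2$ entries of any cell. The outcomes therefore have the same distribution when the cells are only $nK^2$-wise independent, as claimed in Section III.

## V. Extracting a Partition from a Protocol

Fix a generic interpretation and a terminal assignment with $\rho\ge1$. A chip without terminals can be merged into another chip. This leaves $\rho$ unchanged and does not increase the cost of any protocol, so we may assume that $k\le n$.

We first study the situation after a transcript has been written. Let $\mu=\mu_1\times\cdots\times\mu_k$ be any product distribution on the inputs of the chips. Let $\psi_i$ be any function from the inputs of chip $i$ to values for $O_i$. Call $x$ **correct** if $\psi_i(x_i)$ gives the true values of $O_i$ for every $i$. Put $\eta=1/(2K^2)$.

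*Definition 5.1:* Let $h$ be a function of the input vector, and let $x$ be in the support of $\mu$. Chip $i$ **knows** $h$ at $x$ if

$$\mu\big(h=h(x)\mid x_i\big)\ge\eta\quad\text{or}\quad\mu\big(h=h(x)\big)\ge\eta.$$

For any input vector $x$, the set of **predictable** vertices is

$$L_\mu(x)=\{u\in V\mid\mu\big(y_u=y_u(x)\big)\ge K^{-6}\}.$$

A chip that knows $h$ at $x$ also knows every function of $h$ at $x$.

*Theorem 5.1:* Under $\mu$, the probability that $x$ is correct and $r(L_\mu(x))<\rho$ is at most $\delta/2$.

The proof rests on two lemmas. The first shows that no gate can be bypassed. It uses the pairwise independent sampling of Chor and Goldreich [14].

*Lemma 5.1:* For a gate $v$, let $N$ be the set of correct vectors in the support of $\mu$ at which no chip knows $z_v$. Then $\mu(N)\le6n^2/K$.

*Proof:* For each chip $i$ and each $s\in\mathbf{F}_K$, draw $\xi_i(s)$ independently from $\mu_i$. Define

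$$x^{s,t}=\big(\xi_1(s+t),\,\xi_2(s+2t),\,\dots,\,\xi_k(s+kt)\big).$$

These points form an array, and each has distribution $\mu$.

The slopes $1,\dots,k$ are distinct in $\mathbf{F}_K$. Hence, if $(s,t)\ne(s',t')$, then $s+it=s'+it'$ for at most one chip $i$. Given $x^{s,t}=x$, the point $x^{s',t'}$ is therefore distributed either as $\mu$ or as $\mu$ conditioned on one coordinate $x_i$. If $x\in N$, then in either case the two points have the same value of $z_v$ with probability less than $\eta$.

Call an index $(s,t)$ isolated if $x^{s,t}\in N$ and no other index gives the same value of $z_v$. The expected number of isolated indices is at least

$$K^2\mu(N)(1-K^2\eta)=K^2\mu(N)/2.$$

Fix an array with at least this many, and let $S$ be the set of points with isolated indices. Then $|z_v(S)|\ge K^2\mu(N)/2$.

Choose a path of gates $v=v_1,\dots,v_\ell$ such that $v_\ell$ feeds a primary output, say on chip $j$. The argument of $v_{a+1}$ includes the value of $v_a$, so $|z_{v_{a+1}}(S)|\ge|y_{v_a}(S)|$. Applying (1) along the path gives

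$$|y_{v_\ell}(S)|\ge K^2\mu(N)/2-2n^2K.$$

On the other hand, every point of $S$ is correct, so on $S$ the value $y_{v_\ell}$ is determined by $x_j$. The coordinate $x_j$ takes at most $K$ values in the array. Thus $K^2\mu(N)/2\le2n^2K+K\le3n^2K$. □

The second lemma shows that a signal known to two chips is predictable.

*Lemma 5.2:* For any vertex $u$, the $\mu$-probability that two different chips know $y_u$ at $x$ while $u\notin L_\mu(x)$ is at most $2k^2/K^2$.

*Proof:* Call a value $a$ rare if $\mu(y_u=a)<K^{-6}$. For rare $a$, let

$$A_{i,a}=\{x_i\mid\mu(y_u=a\mid x_i)\ge\eta\}.$$

By Markov's inequality, $\mu_i(A_{i,a})\le K^{-6}/\eta$. Each $x_j$ belongs to at most $1/\eta$ of the sets $A_{j,a}$, so $\sum_a\mu_j(A_{j,a})\le1/\eta$.

Suppose that chips $i\ne j$ know $y_u$ at $x$ and that $a=y_u(x)$ is rare. Since $K^{-6}<\eta$, we have $x_i\in A_{i,a}$ and $x_j\in A_{j,a}$. By independence, this event has probability at most

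$$\sum_{a\text{ rare}}\mu_i(A_{i,a})\,\mu_j(A_{j,a})\le K^{-6}/\eta^2=4/K^2.$$

There are fewer than $k^2/2$ pairs of chips. □

*Proof:* (of Theorem 5.1) Let $o\in O_i$. The probability that $x$ is correct while chip $i$ does not know $y_o$ is at most $\eta$. Indeed, given $x_i$, this event requires $y_o$ to take the one value specified by $\psi_i(x_i)$, and requires that value to have conditional probability less than $\eta$.

Discard these events for all primary outputs, the event of Lemma 5.1 for all gates, and the event of Lemma 5.2 for all vertices. Their total probability is at most

$$n\eta+6n^3/K+2n^3/K^2\le8n^3/K\le\delta/2.$$

Let $x$ be any remaining correct vector in the support of $\mu$. Put each terminal on its assigned chip, and put each gate $v$ on a chip that knows $z_v$ at $x$. This defines a partition in which the chip holding a vertex knows the value of that vertex and the values of all its predecessors.

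If $u$ is in the cut set of this partition, then $u$ and one of its successors are on different chips. Both chips know $y_u$, so $u\in L_\mu(x)$. By Lemma 2.1, $r(L_\mu(x))\ge\rho$. □

It remains to show that one transcript can make such a set predictable for only a few input vectors.

*Lemma 5.3:* Let $\Gamma_\mu$ be the set of typical $x$ with $r(L_\mu(x))\ge\rho$. Then $\Gamma_\mu$ contains at most a fraction $\gamma=(K^9/q)^\rho$ of all input vectors.

*Proof:* There are at most $nK^6\le K^7$ pairs $(u,a)$ with $\mu(y_u=a)\ge K^{-6}$. For each $x\in\Gamma_\mu$, Lemma 2.1 gives a set $B\subseteq L_\mu(x)$ with $1\le|B|\le\rho\le r(B)$. Record the pairs $(u,y_u(x))$, $u\in B$, as a list of length $\rho$, with repetitions if necessary.

There are at most $K^{7\rho}$ such lists. The vectors with a given list are typical and agree on $B$. By (2), they form a fraction at most $(K^2/q)^\rho$ of all vectors. □

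*Proof:* (of Theorem 3.1) By Lemma 4.2, it suffices to prove both statements for a generic interpretation.

For the first statement, fix the random choices of the protocol. Let $x$ be uniform, let $\Pi$ be the transcript, and let $\mu_\pi$ be the distribution of $x$ given $\Pi=\pi$. This is a product distribution, and once $\pi$ is given, each chip's answer is a function of its own input.

Apply Theorem 5.1 to every $\mu_\pi$. Outside an event of probability $\delta/2$, a correct $x$ is either atypical or in $\Gamma_{\mu_\Pi}$. There are at most $2^{\rho(w-\Delta)}\le(q/K^{12})^\rho$ transcripts. By Lemma 5.3, the probability of success is at most

$$\delta/2+\delta/4+(q/K^{12})^\rho\,\gamma=3\delta/4+K^{-3\rho}\le\delta.$$

For the second statement, again fix the random choices. Let $x^1,\dots,x^m$ be the input vectors, and let $\varepsilon_l$ be the probability of an error on $x^l$. Given $\Pi=\pi$, the complete inputs of the $k$ chips are independent, so the conditional distribution $\mu_{l,\pi}$ of $x^l$ is a product distribution.

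Given $\pi$, the answers for $x^l$ can be simulated by letting each chip $i$ apply an independent random function to $x^l_i$. Theorem 5.1 holds for every outcome of these functions, and the set $\Gamma_{\mu_{l,\pi}}$ does not depend on them. Hence

$$p_l:=\Pr\big[x^l\in\Gamma_{\mu_{l,\Pi}}\big]\ge1-\varepsilon_l-\delta.$$

Let $M$ be the number of possible input vectors. Conditioning on whether this event occurs and applying Lemma 5.3 gives

$$H(x^l\mid\Pi)\le1+\log M-p_l\log(1/\gamma).$$

The transcripts are prefix-free and the vectors $x^l$ are independent, so

$$\mathbf{E}|\Pi|\ge H(\Pi)\ge\sum_lI(x^l;\Pi)\ge\sum_l\big[(1-\varepsilon_l-\delta)\log(1/\gamma)-1\big].$$

The right side is affine in the $\varepsilon_l$, so the bound survives averaging over the random choices of the protocol. If $\varepsilon+\delta>1$, there is nothing to prove. Otherwise, $\log(1/\gamma)\ge\rho(w-\Delta)$ and $\rho\ge1$ give $\mathbf{E}|\Pi|\ge m\rho w^*$. □

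## VI. Links and Pins

We now replace the bus by separate links. In this section, a protocol has a **fixed schedule**: the sender, receivers and length of every message are set in advance, so silence conveys no information. Traffic is measured in bits per input vector. The interpretation is generic with $w\ge\Delta$, and $\varepsilon$ and $w^*$ are as in Theorem 3.1.

For a set $J$ of chips, let $\rho(J)$ be the minimum cut size when the chips in $J$ are merged into one chip and the others into a second. The messages between $J$ and its complement form a two-chip protocol. Genericity does not depend on the terminal assignment, so Theorem 3.1 shows that

$$\text{the traffic between }J\text{ and its complement is at least }\rho(J)\,w^*. \tag{3}$$

On a tree, replication meets all the relevant bounds at once. The construction uses the familiar uncrossing of minimum cuts [15].

*Theorem 6.1:* Let $k\ge2$ chips, some possibly without terminals, be connected by a tree. There is a placement and a routing of its cut nets in which every link carries at most $\rho(J)w$ bits, where $J$ is the set of chips on one side of that link. They can be found with $k-1$ maximum flow computations. For a generic interpretation, every fixed-schedule protocol with error at most $\varepsilon$ sends at least $\rho(J)w^*$ bits per input vector over that link.

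*Proof:* The lower bound is (3). For the construction, let $\mathrm{pred}(W)$ be the set of predecessors of vertices in $W$. The function

$$g(W)=c(\mathrm{In}(W))=c(W\cup\mathrm{pred}(W))-c(W)$$

is submodular. A **split** for $J$ is a two-chip placement $(D,U)$ in which $D$ belongs to the chip formed from $J$. Since $D\cup U=V$, the sets $\mathrm{In}(D)$ and $\mathrm{In}(U)$ are disjoint, and the cut size is $g(D)+g(U)$.

Let $(D,U)$ and $(D',U')$ be optimal splits for $J\subseteq J'$, respectively. Then $(D\cap D',U\cup U')$ is a split for $J$, and $(D\cup D',U\cap U')$ is a split for $J'$. By submodularity, both are optimal. It follows that $J$ has an optimal split $(D_J,U_J)$ such that

$$D_J\subseteq D'\quad\text{and}\quad U_J\supseteq U' \tag{4}$$

for every optimal split $(D',U')$ of every $J'\supseteq J$. It is the optimal split for $J$ with the least first set and the greatest second set.

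To compute this split, introduce for each vertex $u$ four Boolean variables, standing for $u\in D$, $u\in D\cup\mathrm{pred}(D)$, $u\notin U$ and $u\notin U\cup\mathrm{pred}(U)$. The cut size is linear in these variables, and the constraints are implications and fixed values. The least minimum-weight solution of such a closure problem is found by one maximum flow [16]; see also [2], [3].

Root the tree. If $a$ is the parent of $b$ and $J$ is the subtree of $b$, put $R_{ab}=D_J$ and $R_{ba}=U_J$. Then $R_{ab}\cup R_{ba}=V$. We claim that

$$R_{bd}\subseteq R_{ab}\quad\text{for every path }a,b,d. \tag{5}$$

If the path runs down or up the tree, this is (4) for nested subtrees. Otherwise $a$ and $d$ are children of $b$, with subtrees $J_a$ and $J_d$. The split $(U_{J_a},D_{J_a})$ is optimal for the complement of $J_a$, which contains $J_d$. So (4) gives $D_{J_d}\subseteq U_{J_a}$, proving the claim.

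Define $W_b=\bigcap_aR_{ab}$, where $a$ ranges over the neighbors of $b$. We show that $R_{ab}$ is the union of the sets $W_d$ over the chips $d$ on $b$'s side of the link $ab$. Each such $W_d$ is contained in $R_{ab}$ by (5). Conversely, suppose $u\in R_{ab}$ but $u\notin W_b$. Then $u\notin R_{db}$ for some neighbor $d\ne a$, and so $u\in R_{bd}$. Repeating this step moves away from $a$ and ends at a chip that holds $u$.

It follows that the sets $W_b$ cover $V$. They respect the terminals because the splits do, so they form a placement. Moreover, the chips holding a vertex $u$ form a connected subtree. Indeed, if $b$ lies between two of them, then for every neighbor $a$, one of the two is on $b$'s side of $ab$, and hence $u\in R_{ab}$.

Send each value from this subtree to the chips that need it, using each link at most once. The value of $u$ passes from $a$ to $b$ only if no chip on $b$'s side holds $u$ and some chip there holds a successor of $u$. In that case $u\in\mathrm{In}(R_{ab})$. The link therefore carries at most $g(R_{ab})+g(R_{ba})=\rho(J)$ words. □

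The **pin traffic** of a chip is the number of bits it sends or receives. The second part of the next corollary parallels the isolating cut heuristic for multiway cuts [17].

*Corollary 6.1:* For a generic interpretation and any interconnect, every fixed-schedule protocol with error at most $\varepsilon$ has pin traffic at least $\rho(\{i\})w^*$ at each chip $i$. If the wiring may be chosen freely, replication achieves either of the following.

1) With one additional chip, it achieves pin traffic at most $\rho(\{i\})w$ at each of the $k$ original chips simultaneously.
2) With no additional chip, it achieves total pin traffic at most $(2-2/k)\sum_i\rho(\{i\})w$.

*Proof:* The lower bound is (3). For the first construction, apply Theorem 6.1 to a star centered at the additional chip. For the second, center the star at a chip $j$ for which $\rho(\{j\})$ is largest. The total pin traffic is then at most $2\sum_{i\ne j}\rho(\{i\})w$. □

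## VII. Size Constraints

The lower bounds above also apply to chips of limited size, but an optimal placement may not fit on such chips. For two chips we obtain a tight statement in the following model.

Give every gate its own cell. Let $F_1$ and $F_2$ be sets that together contain all the gates, and suppose that chip $i$ is told only the functions of the gates in $F_i$. Let $\rho_F$ be the least cut size of a placement in which all gates on chip $i$ belong to $F_i$. Then $\rho_Fw$ bits suffice.

*Corollary 7.1:* Let $0<\delta\le1/2$ and $w\ge\Delta':=12\log(32(n+1)^6/\delta)$. Suppose that a two-chip protocol in this model is correct with probability greater than $\delta$ for every interpretation and every input vector. Then it sends at least $\rho_F(w-\Delta')$ bits in the worst case.

*Proof:* We may assume that $\rho_F\ge1$. Form a network $G'$ by giving each gate that belongs to only one set $F_i$ an additional predecessor. This predecessor is a new primary input of width $n+1$ on chip $i$. The size of $G'$ is at most $(n+1)^2$. Placing such a gate on the other chip costs more than $n\ge\rho_F$, so the minimum cut size of $G'$ is $\rho_F$.

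Fix a generic interpretation of $G'$. Any values of the new inputs determine an interpretation of $G$, and chip $i$ knows the resulting functions of all gates in $F_i$. The given protocol therefore evaluates $G'$, and the first part of Theorem 3.1 applies. □

Minimizing $\rho_F$ over all sets $F_1,F_2$ of bounded size is the size-constrained replication problem, with the initial partition left free. For two chips that store whole gate functions, that problem thus determines the worst-case communication up to $O(\log n)$ bits per word.

Corollary 7.1 does not extend to three chips on a bus, because of the coded multicast effect used in [18]. Let a one-word input on chip 3 feed two gates $u$ and $v$ of width two. Take $F_1=\{u\}$, $F_2=\{v\}$ and $F_3=\{u,v\}$. Let chip 1 output the value of $v$, and let chip 2 output the value of $u$. Then $\rho_F=4$. However, three words suffice, since chip 3 can broadcast the input and $y_u\oplus y_v$.

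## VIII. Conclusion

For acyclic networks of generic cells on long words, the minimum cut size with replication determines the broadcast communication complexity, for any number of chips of unlimited size. On a tree interconnect, replication is asymptotically optimal on every link among fixed-schedule protocols. In these settings, a method that substantially improves on replication must use specific properties of the cell functions.

Several questions remain open.

1) Is replication asymptotically optimal for total point-to-point traffic among three or more fully connected chips? Corollary 6.1 leaves a factor of $2-2/k$.
2) Can $\Delta$ be reduced to $(1+o(1))\log n$ for fixed $\delta$? Our constants are too large for practical word lengths.
3) How much can coding gain over size-constrained replication on three or more chips?
4) Does a similar theorem hold for quantum protocols?
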